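\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{bern}{Bernstein Inequality}
\newtheorem*{gmst}{Structure Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Sib}{\mathrm{Sib}}
\newcommand{\lag}{\mathrm{lag}}

\begin{document}
\title{Approximating Nash Equilibria in Averaged Polymatrix Games:\\ Influence Width, Affiliated Types, and Excluded Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polymatrix games in which each player receives a weighted average of pairwise payoffs in $[0,1]$. We introduce a parameter of the weights, called \emph{influence width}, and give a Las Vegas quasi-polynomial time approximation scheme for Nash equilibria when this parameter is polylogarithmic. This extends the scheme of Barman, Ligett, and Piliouras (2015) for degree-normalized games from trees to every class of graphs of bounded mim-width, including interval graphs and graphs of bounded clique-width. It also yields such a scheme for finite two-player Bayesian games with affiliated types and arbitrary utilities in $[0,1]$. For general priors that problem is PPAD-hard (Rubinstein 2015).

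For degree-normalized games, we determine which minor-closed and which vertex-minor-closed graph classes admit such a scheme, unless all of PPAD has quasi-polynomial time Las Vegas algorithms. Planar graphs are on the hard side. Nevertheless, for fixed $\eps>0$, we compute a $(1/4+\eps)$-Nash equilibrium of any averaged game on a graph excluding a fixed minor in expected quasi-polynomial time.
\end{abstract}

\section{Introduction}

In a polymatrix game the players are the vertices of a graph, every edge carries a two-player game, and a player uses the same strategy against all of her neighbors. Rubinstein~\cite{Rub} proved that finding an $\eps$-Nash equilibrium of such a game is PPAD-hard for some constant $\eps$, and hardness is now known for all $\eps<0.088$~\cite{DFHM}. In the other direction, Deligkas, Fearnley, Savani, and Spirakis~\cite{DFSS} find a $(1/2+\eps)$-Nash equilibrium in polynomial time; better constants are available when every player has two actions~\cite{KM}. It is therefore natural to ask which networks allow accurate approximation.

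Most known answers rely on small separators, following the work of Kearns, Littman, and Singh~\cite{KLS} on trees. Barman, Ligett, and Piliouras~\cite{BLP} gave a quasi-polynomial time approximation scheme (QPTAS) for trees with arbitrary degrees and arbitrarily many actions, when each player's payoffs are normalized by her degree. Ortiz and Irfan~\cite{OI} and Deligkas, Fearnley, and Savani~\cite{DFS17} treated bounded treewidth with at most logarithmically many actions. Exact equilibria are PPAD-hard already on trees~\cite{DFS20}. There are also results for highly connected instances. Yau~\cite{Yau} gave a QPTAS on random graphs of sufficiently large degree. Austrin, Braverman, and Chlamt\'a\v{c}~\cite{ABC} approximate pure equilibria, when these exist, in two-player Bayesian games with a uniform prior.

A network can be dense locally and resemble a tree globally. It then has no small separators and does not look random. For maximum constraint satisfaction, Romero, Wrochna, and \v{Z}ivn\'y~\cite{RWZ} unified the sparse and dense cases, but there one may give up a small fraction of the constraints. An equilibrium must satisfy every player. In this paper we identify a condition, covering both sparse and dense networks, under which this can be done.

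\paragraph{\bf Results.}
We consider \emph{averaged} games, in which player $p$ gives weight $w_{p,q}$ to her game with $q$, and her weights sum to at most one. Degree normalization is the case $w_{p,q}=1/\deg(p)$. To measure a cut, we charge each player the largest weight that she receives from a player on the other side. The \emph{influence width} is the least $k$ such that the players can be split recursively along cuts of total charge at most $k$. For an $n$-player, $m$-action averaged game of influence width $k$, we find an $\eps$-well-supported Nash equilibrium in expected time
\[
(nm)^{O\left((k+1)\log^8(nm)/\eps^6\right)}
\]
(Theorem~\ref{thm:main}). No decomposition has to be supplied with the input. We derive four consequences.

\begin{itemize}
\item \emph{Dense graphs.} Degree-normalized games admit a QPTAS on every class of bounded mim-width (Theorem~\ref{thm:mim}). Examples are interval, permutation, and circular-arc graphs, and graphs of bounded clique-width or rank-width.

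\item \emph{Bayesian games.} Finite two-player Bayesian games with affiliated types and utilities in $[0,1]$ admit a QPTAS (Theorem~\ref{thm:bayes}). Affiliation is the standard notion of positive dependence in auction theory~\cite{MW}. We assume no monotonicity of the utilities, and the guarantee holds for every type, however unlikely. For general priors the problem is PPAD-hard at constant accuracy~\cite{Rub}.

\item \emph{Minor-free graphs.} For every fixed graph $H$ and fixed $\eps>0$, a $(1/4+\eps)$-Nash equilibrium of an averaged game on an $H$-minor-free graph can be found in expected quasi-polynomial time (Theorem~\ref{thm:minor}). On these graphs this halves the constant of~\cite{DFSS}, at the price of a larger running time.

\item \emph{Dichotomies.} Degree-normalized games admit a QPTAS on minor-closed classes of bounded treewidth, and on vertex-minor-closed classes of bounded rank-width. On every other class of either kind, finding a $1/512$-Nash equilibrium is PPAD-hard (Theorem~\ref{thm:dich}).
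\end{itemize}

All of these schemes are Las Vegas algorithms, and all use the averaging assumption. On trees, the algorithm of~\cite{BLP} is faster than ours and permits somewhat larger payoff entries at vertices of high degree. We do not claim that small influence width is necessary for tractability, or that $1/4$ is optimal.

\paragraph{\bf Techniques.}
The effect of a set of players on the payoffs of everyone else is a long vector, which we call the set's signal. If the cut has small charge, the signal can be approximated from a short sample. This is the sampling argument of~\cite{Alt,LMM}, with importance weights in the style of~\cite{LS}. A dynamic program over approximate signals is not enough, because a player of high degree collects errors from too many nodes of the decomposition. We therefore impose two kinds of consistency. The signal guessed at a node must nearly equal the sum of those guessed at its children. Through a linear program, it must also nearly equal the \emph{conditional expectation} of the true signal. For each player, the first condition is used at the few nodes that carry much of her weight. The second, together with independence, controls the rest.

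Combining samples with a linear program and randomized rounding goes back to Arora, Karger, and Karpinski~\cite{AKK}, and~\cite{BLP} rounds a linear program at each vertex of high degree. Linear programs that are rounded down a shallow decomposition appear in~\cite{GTW,BLR}. The guessed signals are what allow us to obtain a small additive error for all players at once.

For minor-free graphs, Baker's method~\cite{Baker} would discard some layers of players, which we cannot do. Instead, each player commits her probability mass in at most two consecutive stages, and the players active in a stage induce a graph of small treewidth. If a player commits $1-\theta$ in her first stage, her neighbors have on average at most about $\theta$ left to commit, so she loses at most about $\theta(1-\theta)\le1/4$. This accounting is related to that of~\cite{DMP} and to Conitzer's analysis of fictitious play~\cite{Con}.

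\section{Notation and Preliminaries}

The set of players is $V=[n]$, each player has action set $[m]$, and $\Delta^m$ is the set of mixed strategies. For a profile $x=(x_p)_{p\in V}$, let $\pi_p(x)\in[0,1]^m$ list the expected payoffs of the actions of $p$ against $x_{-p}$. The \emph{regret} of $p$ is $\max_j\pi_p(x)_j-x_p^T\pi_p(x)$. We take $\eps\in(0,1)$, assume that all inputs are rational, and omit factors polynomial in their bit length from running times.

\begin{definition}[Approximate equilibria]
A profile $x$ is an \emph{$\eps$-Nash equilibrium} if every player has regret at most $\eps$. It is \emph{$\eps$-well-supported} if $x_p(i)>0$ implies $\pi_p(x)_i\ge\max_j\pi_p(x)_j-\eps$, for all $p$ and $i$.
\end{definition}

The second condition implies the first.

\paragraph{\bf Averaged Polymatrix Games.}
We allow a constant term in the payoffs, so that fixing the strategies of some players leaves a game of the same kind.

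\begin{definition}[Averaged game]
An \emph{averaged game} consists of weights $w_{p,q}\ge0$ with $w_{p,p}=0$ and $\sum_qw_{p,q}\le1$, matrices $A_{p,q}\in[0,1]^{m\times m}$, and vectors $\beta_p\in[0,1-\sum_qw_{p,q}]^m$. Its payoffs are
\[
\pi_p(x)=\beta_p+\sum_{q}w_{p,q}A_{p,q}x_q .
\]
The game is \emph{on} the graph $G$ if $w_{p,q}=0$ for all nonadjacent $p,q$. It is \emph{degree-normalized} if, in addition, $\beta_p=0$ and $w_{p,q}=1/\deg(p)$ for all adjacent $p,q$.
\end{definition}

\paragraph{\bf Influence Width.}
For $P,Q\subseteq V$, write $w_p(Q)=\sum_{q\in Q}w_{p,q}$ and
\[
I(P,Q)=\sum_{q\in Q}\ \max_{p\in P}w_{p,q},
\]
where an empty maximum is zero. The function $I$ is monotone and subadditive in each argument. It is at most $1$ when $P$ or $Q$ is a singleton.

A \emph{layout} is a rooted binary tree whose nodes are nonempty subsets of $V$. The root is $V$, the leaves are the singletons, and every internal node is the disjoint union of its two children.

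\begin{definition}[Influence width]
Let $f(S)=I(V\setminus S,S)+I(S,V\setminus S)$. The \emph{influence width} of an averaged game is the minimum, over all layouts, of the largest value of $f$ at a node.
\end{definition}

\paragraph{\bf Uniform Probability Distributions.}
Set $L=\lceil\ln(4nm)\rceil$ and $b=\lceil192L/\eps^2\rceil$. Let $U$ be the set of mixed strategies whose probabilities are multiples of $1/b$, so that $|U|\le m^b$. Our sampling arguments use the following form of Bernstein's inequality.

\begin{bern}
Let $Z$ be a sum of independent random variables with values in $[0,a]$, and suppose that $\mathbb{E}Z\le1$. For $0<\delta\le1$,
\begin{equation}\label{eq:bern}
\Pr\left(|Z-\mathbb{E}Z|\ge\delta\right)\le2\exp\left(-\delta^2/(3a)\right).
\end{equation}
\end{bern}

For $a=1/b$ and $\delta=\eps/8$, the right-hand side is at most $1/(2nm)$.

\section{Quasi-Polynomial Time Algorithm}

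Fix an averaged game of influence width $k$. The case $n=1$ is trivial, so assume $n\ge2$. We begin by computing a shallow layout.

\begin{lemma}\label{lem:layout}
In expected polynomial time we can find a layout of depth $O(\log n)$ in which every node $S$ satisfies $I(V\setminus S,S)=O(k\log^2n)$.
\end{lemma}

\begin{proof}
For $T\subseteq R\subseteq V$, let $f_R(T)=I(R\setminus T,T)+I(T,R\setminus T)$. Then
\[
f_R(T)=\sum_{q\in R}\int_0^1\mathbf{1}\big[\,T\text{ cuts }\{q\}\cup\{p\in R:w_{p,q}>\theta\}\,\big]\,d\theta .
\]
Thus $f_R$ is the cut function of a weighted hypergraph with at most $n^2$ edges. For such a function, the minimum of $f_R(T)/|T|$ over $0<|T|\le|R|/2$ can be approximated within a factor $\rho=O(\log n)$~\cite{LR}.\footnote{One way to do this in expected polynomial time is as follows. Minimize the weighted sum of the diameters of the hyperedges over semimetrics $d$ with $\sum_{p,q}d(p,q)=1$. Use~\cite{LLR} to find a $1$-Lipschitz map to the line that retains an $\Omega(1/\log n)$ fraction of $\sum_{p,q}d(p,q)$. Take the best threshold cut.}

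If $|R|\ge2$, this minimum is at most $3k/|R|$. To see this, descend an optimal layout, always entering a child with at least as many players of $R$ as its sibling. Stop at the first node $S$ with $|S\cap R|\le2|R|/3$. Both $R\cap S$ and $R\setminus S$ have size at least $|R|/3$, and $f_R(R\cap S)\le f(S)\le k$.

To split a set $S$ with $|S|\ge2$, start with $R=S$. While $|R|>2|S|/3$, remove an approximate minimizer $T$ from $R$. At the end, $|S|/3<|R|\le2|S|/3$. Each removed set $T$ had cut value at most $9\rho k|T|/(2|S|)$, so subadditivity gives $f_S(R)\le3\rho k$. Make $R$ and $S\setminus R$ the children of $S$, and recurse. The depth is $O(\log n)$, and each child $S'$ of $S$ satisfies $I(V\setminus S',S')\le I(V\setminus S,S)+3\rho k$.
\end{proof}

Fix this layout. Let $h$ be its depth, and set
\[
K=\max\Big\{1,\ \max_S I(V\setminus S,S)\Big\},\qquad \eta=\frac{\eps}{40hb},\qquad t=\left\lceil\frac{3KL}{\eta^2}\right\rceil .
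\]
The \emph{signal} of a node $S\ne V$ under a profile $x$ is the vector $g^S(x)$ with coordinates
\[
g^S(x)(p,j)=\sum_{q\in S}w_{p,q}(A_{p,q}x_q)_j\qquad(p\notin S,\ j\in[m]).
\]
We write $g^q(y)$ for the signal of the leaf $\{q\}$ when $q$ plays $y$. We also write $\|\cdot\|_S$ for the maximum norm over the coordinates $(p,j)$ with $p\notin S$.

\begin{lemma}\label{lem:net}
For each node $S\ne V$ we can list a set $N_S$ of at most $(nm)^t$ vectors such that, for every profile $x$, some $z\in N_S$ satisfies $\|g^S(x)-z\|_S\le\eta$.
\end{lemma}

\begin{proof}
Let $s_q=\max_{p\notin S}w_{p,q}$ and $s=\sum_{q\in S}s_q\le K$. If $s=0$, take $N_S=\{0\}$. Otherwise, for $q\in S$ with $s_q>0$ and $i\in[m]$, define
\[
v_{q,i}(p,j)=\frac{s}{s_q}\,w_{p,q}A_{p,q}(j,i)\in[0,K]\qquad(p\notin S,\ j\in[m]).
\]
Let $N_S$ contain all averages of $t$ of these vectors, with repetitions allowed. If $(q,i)$ is drawn with probability $s_qx_q(i)/s$, then $v_{q,i}$ has mean $g^S(x)$, whose coordinates are at most $1$. Apply~\eqref{eq:bern} with $a=K/t$ to the average of $t$ independent draws. Each coordinate errs by more than $\eta$ with probability at most $1/(2nm)$. Hence some outcome is accurate in every coordinate.
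\end{proof}

The algorithm labels each node $S\ne V$ with a vector $z_S\in N_S$, from the root down. Let $\Sib(p)$ be the set of siblings of the non-root nodes that contain $p$. It has at most $h$ members, and they partition $V\setminus\{p\}$. Their labels give an estimate of the payoffs of $p$:
\[
\hat\pi_p(j)=\beta_p(j)+\sum_{T\in\Sib(p)}z_T(p,j).
\]

We define moves and histories together, by induction on depth. A \emph{history} at $S$ consists of one move at each proper ancestor of $S$. Given a history, the available \emph{moves} at $S$ are as follows.
\begin{itemize}
\item If $S$ has children $S_0,S_1$, a move is a pair of labels $(z_{S_0},z_{S_1})\in N_{S_0}\times N_{S_1}$. When $S\ne V$, we require
\begin{equation}\label{eq:add}
\|z_S-z_{S_0}-z_{S_1}\|_S\le3\eta .
\end{equation}
\item If $S=\{q\}$, a move is a strategy $y\in U$ such that
\begin{equation}\label{eq:leaf}
\|g^q(y)-z_S\|_S\le\eta
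\qquad\text{and}\qquad
\hat\pi_q(i)\ge\max_j\hat\pi_q(j)-\frac{\eps}{2}\ \text{ whenever }y(i)>0 .
\end{equation}
\end{itemize}
A history at $\{q\}$ determines all the labels that appear in~\eqref{eq:leaf}.

Our linear program has a variable $\alpha_S(\sigma,\omega)\ge0$ for each node $S$, history $\sigma$ at $S$, and available move $\omega$. Let $\alpha(\sigma)$ denote the variable corresponding to the last move of $\sigma$, and let $\alpha(\sigma)=1$ for the empty history. For every node $S$ and history $\sigma$ at $S$, the constraints are
\begin{align}
\sum_\omega\alpha_S(\sigma,\omega)&=\alpha(\sigma),\label{eq:flow}\\
\Big\|\sum_{q\in S}\ \sum_{\sigma',\,y}\alpha_{\{q\}}(\sigma',y)\,g^q(y)-\alpha(\sigma)z_S\Big\|_S&\le\eta\,\alpha(\sigma)\qquad\text{if }S\ne V.\label{eq:mean}
\end{align}
In~\eqref{eq:mean}, $\sigma'$ ranges over the histories at $\{q\}$ that extend $\sigma$, and $y$ over the moves available there. The vector $z_S$ is the label specified by $\sigma$, so~\eqref{eq:mean} is a system of linear inequalities.

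\begin{algorithm}[ht]
\caption{Finding an $\eps$-well-supported Nash equilibrium of an averaged game}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute the layout of Lemma~\ref{lem:layout} and the sets $N_S$ of Lemma~\ref{lem:net}.
\STATE Find a nonnegative solution $\alpha$ of~\eqref{eq:flow} and~\eqref{eq:mean}.
\REPEAT
\FORALL{nodes $S$, from the root down}
\STATE Let $\sigma$ be the history at $S$. With fresh randomness, choose move $\omega$ with probability $\alpha_S(\sigma,\omega)/\alpha(\sigma)$.
\ENDFOR
\STATE For each player $q$, let $x_q$ be the move chosen at $\{q\}$.
\UNTIL{$x$ is $\eps$-well-supported}
\RETURN $x$
\end{algorithmic}
\end{algorithm}

The next two lemmas show that the program has a solution and that any solution can be rounded.

\begin{lemma}\label{lem:feasible}
The linear program is feasible.
\end{lemma}

\begin{proof}
As in~\cite{LMM,BBP}, take an exact Nash equilibrium and replace each strategy by the empirical distribution of $b$ independent samples from it. Apart from its constant term, each payoff coordinate is now a sum of independent variables in $[0,1/b]$. By~\eqref{eq:bern}, with positive probability no coordinate changes by more than $\eps/8$. Every sampled action was an exact best response. Hence there is an $\eps/4$-well-supported equilibrium $x^*\in U^n$.

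Choose labels $z_S\in N_S$ with $\|g^S(x^*)-z_S\|_S\le\eta$, and choose $x^*_q$ at the leaf $\{q\}$. Signals add over disjoint sets, so~\eqref{eq:add} holds. Each $\hat\pi_q$ is within $h\eta\le\eps/8$ of $\pi_q(x^*)$, so~\eqref{eq:leaf} holds. Give value $1$ to the variables describing these choices and value $0$ to all others. This satisfies~\eqref{eq:flow} and~\eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:round}
For any feasible $\alpha$, each iteration of the outer loop of Algorithm~\ref{alg:main} produces an $\eps$-well-supported equilibrium with probability at least $1/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:flow} and induction, the probability of reaching history $\sigma$ at $S$ and choosing $\omega$ is $\alpha_S(\sigma,\omega)$. Let $\bar g^S$ be the expectation of $g^S(x)$ conditional on the history at $S$. Then~\eqref{eq:mean} says that
\begin{equation}\label{eq:cond}
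\|\bar g^S-z_S\|_S\le\eta
\end{equation}
for every history of positive probability.

Fix a player $p$ and an action $j$, and evaluate all signals and labels at the coordinate $(p,j)$. Call a node $S$ with $p\notin S$ \emph{heavy} if $w_p(S)>1/b$, and \emph{light} otherwise. Nodes of equal depth are disjoint, so there are at most $hb$ heavy nodes.

Start from $\Sib(p)$ and repeatedly replace a heavy internal node by its two children. After at most $hb$ replacements we have a partition $\mathcal F$ of $V\setminus\{p\}$ into light nodes and heavy leaves. It has at most $h+hb\le2hb$ members, and it does not depend on the random choices. By~\eqref{eq:add},
\[
\Big|\sum_{T\in\Sib(p)}z_T-\sum_{S\in\mathcal F}z_S\Big|\le3\eta hb .
\]
Also, $\pi_p(x)_j=\beta_p(j)+\sum_{S\in\mathcal F}g^S(x)$. Using~\eqref{eq:leaf} at the heavy leaves and~\eqref{eq:cond} at the light nodes, we obtain
\begin{equation}\label{eq:error}
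|\pi_p(x)_j-\hat\pi_p(j)|\le5\eta hb+\Big|\sum_{S\in\mathcal F\text{ light}}\big(g^S(x)-\bar g^S\big)\Big| .
\end{equation}
The first term equals $\eps/8$.

Now condition on the moves at all proper ancestors of members of $\mathcal F$. This fixes the history at each member. Their subtrees are disjoint and use independent randomness, so the variables $g^S(x)$, $S\in\mathcal F$, are conditionally independent with means $\bar g^S$. The light ones lie in $[0,1/b]$ and sum to at most $1$. By~\eqref{eq:bern}, the second term of~\eqref{eq:error} exceeds $\eps/8$ with probability at most $1/(2nm)$.

A union bound shows that, with probability at least $1/2$, we have $|\pi_p(x)_j-\hat\pi_p(j)|\le\eps/4$ for all $p$ and $j$. In that event,~\eqref{eq:leaf} implies that every action in the support of $x_p$ is within $\eps/2+2\cdot\eps/4=\eps$ of a best response.
\end{proof}

We can now state the main theorem.

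\begin{theorem}\label{thm:main}
Given an $n$-player, $m$-action averaged game of influence width $k$, Algorithm~\ref{alg:main} finds an $\eps$-well-supported Nash equilibrium in expected time
\[
(nm)^{O\left((k+1)\log^8(nm)/\eps^6\right)} .
\]
It is given neither $k$ nor a layout.
\end{theorem}

\begin{proof}
The output is checked directly, so it is always correct. By Lemmas~\ref{lem:feasible} and~\ref{lem:round}, the expected number of iterations is at most two. A history contains at most $2h$ labels, so the linear program has size polynomial in $(nm)^{2ht}m^b$. Finally, $ht=O(Kh^3L^3/\eps^6)$, where $h=O(\log n)$ and $K=O((k+1)\log^2n)$ by Lemma~\ref{lem:layout}.
\end{proof}

\section{Dense Graphs and Bayesian Games}

A graph has \emph{mim-width} at most $k$ if it has a layout such that, for every node $S$, the bipartite graph of edges between $S$ and $V\setminus S$ has no induced matching with more than $k$ edges~\cite{Vat}. Mim-width is at most rank-width, since an induced matching gives an identity submatrix of the cut matrix. It is also bounded for graphs of bounded clique-width, and for interval, permutation, and circular-arc graphs~\cite{Vat,BV}.

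\begin{lemma}\label{lem:width}
\emph{(i)} An averaged game on a graph of treewidth $k$ has influence width at most $2(k+1)$.
\emph{(ii)} A degree-normalized game on a graph of mim-width $k$ has influence width at most $2k(1+\ln n)$.
\end{lemma}

\begin{proof}
(i) Take a rooted tree decomposition of width $k$ in which each bag has at most two children and each vertex $v$ has a designated leaf bag $\{v\}$. For a bag $X$, let $S$ be the set of vertices whose designated leaves lie in the subtree of $X$. The distinct nonempty sets $S$ form a layout. Every edge leaving $S$ has an endpoint in $X$. Hence, for $\{P,Q\}=\{S,V\setminus S\}$,
\[
I(P,Q)\le I(P\cap X,Q)+I(P\setminus X,Q\cap X)\le|X|\le k+1 .
\]

(ii) Let $P,Q$ be the two sides, in either order, of a cut with no induced matching of more than $k$ edges. Order $Q$ uniformly at random. Say that $q\in Q$ \emph{wins} if it is the first neighbor in $Q$ of some $p\in P$. For each neighbor $p\in P$ of $q$, the probability that $q$ wins is at least $1/\deg(p)=w_{p,q}$. Thus $I(P,Q)$ is at most the expected number of winners.

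We count winners by backwards analysis, in the manner of~\cite{CS}. Condition on the set $R$ of the first $i$ vertices. The $i$th vertex is uniform in $R$, and it wins exactly when it has a neighbor in $P$ with no other neighbor in $R$. The vertices of $R$ with this property, each paired with such a neighbor, form an induced matching. So the $i$th vertex wins with probability at most $k/i$. Summing over $i$ gives $I(P,Q)\le k(1+\ln n)$.
\end{proof}

Combining part (ii) with Theorem~\ref{thm:main} gives the following.

\begin{theorem}\label{thm:mim}
An $\eps$-well-supported Nash equilibrium of a degree-normalized game on a graph of mim-width $k$ can be found in expected time $(nm)^{O((k+1)\log^9(nm)/\eps^6)}$, without a layout being given.
\end{theorem}

Note also that adding at most $c/n$ to every weight increases the influence width by at most $c$. Theorem~\ref{thm:main} therefore gives a QPTAS for degree-normalized games of minimum degree $n/\mathrm{polylog}(n)$. It also gives one for averaged games that combine interactions along a tree with interactions of weight $O(1/n)$ between all pairs of players.

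\paragraph{\bf Affiliated Types.}
Consider a two-player Bayesian game with finite ordered type sets and $n$ types in total. The row player's type $s$ and the column player's type $t$ are drawn from a prior $\nu$, under which every type has positive marginal probability. Each player has $m$ actions. Utilities lie in $[0,1]$ and may depend on both types and both actions. The prior and the utilities are given as tables. The types are \emph{affiliated}~\cite{MW} if
\[
\nu(s,t)\,\nu(s',t')\ge\nu(s,t')\,\nu(s',t)\qquad\text{whenever }s<s'\text{ and }t<t' .
\]

Regard each type as a player, with weights $\nu(t\mid s)$ and $\nu(s\mid t)$. This is an averaged game. Its $\eps$-well-supported equilibria are the \emph{interim} $\eps$-well-supported Bayes--Nash equilibria: conditional on her type, a player uses only actions within $\eps$ of optimal.

We first discard the tails of the beliefs. Fix $\delta\in(0,1/2)$, and set
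\[
w_{s,t}=\begin{cases}\nu(t\mid s)&\text{if }\sum_{t'\le t}\nu(t'\mid s)\ge\delta\text{ and }\sum_{t'\ge t}\nu(t'\mid s)\ge\delta,\\ 0&\text{otherwise.}\end{cases}
\]
Define $w_{t,s}$ symmetrically. Every type loses weight at most $2\delta$. Form the directed graph with an arc from $p$ to $q$ whenever $w_{p,q}>0$.

\begin{lemma}\label{lem:affil}
If the types are affiliated, the restriction of $w$ to any strongly connected component has influence width at most $4+4/\delta$.
\end{lemma}

\begin{proof}
Split the row types of the component into a lower segment $S^-$ and an upper segment $S^+$. Split its column types likewise into $T^-$ and $T^+$. The value of $f$ on the cut between the lower and upper types is the sum of
\[
X_1=I(S^+,T^-),\quad X_2=I(T^-,S^+),\quad Y_1=I(S^-,T^+),\quad Y_2=I(T^+,S^-).
\]

Suppose that $Y_1>0$. Then $w_{s_0,t_0}>0$ for some $s_0\in S^-$ and $t_0\in T^+$. For $s\in S^+$, $t\in T^-$, and any column type $t'\ge t_0$ of the whole game, affiliation gives
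\[
\nu(t\mid s)\,\nu(t'\mid s_0)\le\nu(t\mid s_0)\,\nu(t'\mid s).
\]
Summing over $t'\ge t_0$ yields $\delta\,\nu(t\mid s)\le\nu(t\mid s_0)$, and hence $X_1\le1/\delta$. Affiliation is preserved by reversing both orders and by exchanging the players. Therefore, for $i=1,2$,
\begin{equation}\label{eq:either}
\text{if one of $X_i,Y_i$ exceeds $1/\delta$, then the other is zero.}
\end{equation}

Let $X=\max\{X_1,X_2\}$ and $Y=\max\{Y_1,Y_2\}$. We claim that they cannot both exceed $1/\delta$. By~\eqref{eq:either} there are only two cases to exclude. If $X_1,Y_2>1/\delta$, then $Y_1=X_2=0$, so no arc leads from a lower type to an upper type. If $X_2,Y_1>1/\delta$, then $Y_2=X_1=0$, so no arc leads from an upper type to a lower type. In both cases the two sides are nonempty, which contradicts strong connectivity.

Now begin with all types on the upper side, and move them down one at a time. Moving the least element of $S^+$ does not increase $X$, and it increases $Y$ by at most $1$. Moving the least element of $T^+$ has the same effect with $X$ and $Y$ exchanged. If $Y\le1/\delta$ and $S^+\ne\emptyset$, move a row type; otherwise move a column type. In the second case $T^+\ne\emptyset$ and $X\le1/\delta$, by the claim if $Y>1/\delta$ and directly if $S^+=\emptyset$. Thus $X,Y\le1+1/\delta$ throughout. The successive nonempty lower sets, together with the singletons, form the required layout.
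\end{proof}

\begin{theorem}\label{thm:bayes}
Given a two-player Bayesian game with $n$ affiliated types, $m$ actions per player, and utilities in $[0,1]$, we can find an interim $\eps$-well-supported Bayes--Nash equilibrium in expected time $(nm)^{O(\log^8(nm)/\eps^7)}$.
\end{theorem}

\begin{proof}
Take $\delta=\eps/4$. Process the strongly connected components in an order in which each depends only on itself and on earlier ones. Absorb the strategies already chosen into the vectors $\beta_p$, and apply Theorem~\ref{thm:main} with accuracy $\eps/2$. Lemma~\ref{lem:affil} gives the time bound. Restoring the discarded weights adds a number in $[0,\eps/2]$ to the payoff of each action, so the resulting profile is $\eps$-well-supported.
\end{proof}

\section{Minor-Free Graphs}

In this section we solve a game through a sequence of games of small treewidth. A \emph{schedule} assigns a rational time $\tau_p\ge0$ to each player. For an integer $i\ge1$, the players \emph{active in stage $i$} are $V_i=\{p:i-2<\tau_p<i\}$. The \emph{lag} of $p$ measures how much later her neighbors are:
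\[
\lag(p)=\sum_qw_{p,q}\min\{1,(\tau_q-\tau_p)^+\}.
\]

\begin{lemma}\label{lem:stages}
Consider an averaged game on $G$ and a schedule. By finding a $\delta$-Nash equilibrium of one averaged game on each nonempty $G[V_i]$, we can construct a profile in which every player $p$ has regret at most $1/4+\delta+\lag(p)$.
\end{lemma}

\begin{proof}
Let $\varphi_i(p)$ be the length of $[\tau_p,\tau_p+1]\cap[i-1,i]$. Then $\sum_i\varphi_i(p)=1$, and $\varphi_i(p)>0$ exactly when $p\in V_i$. For $i=1,2,\dots$, let $y^i$ be a $\delta$-Nash equilibrium of the game on $V_i$ with payoffs
\[
\pi^i_p(y)=\Big(\beta_p+\sum_{i'<i}\ \sum_{q\in V_{i'}}w_{p,q}\varphi_{i'}(q)A_{p,q}y^{i'}_q\Big)+\sum_{q\in V_i}w_{p,q}\varphi_i(q)A_{p,q}y_q .
\]
This is an averaged game with weights $w_{p,q}\varphi_i(q)$. We output $x_p=\sum_{i:\,p\in V_i}\varphi_i(p)y^i_p$.

Let $\psi_i(\tau)$ be the length of $[\tau,\tau+1]\cap[i,\infty)$. This function is nondecreasing, is $1$-Lipschitz, and takes values in $[0,1]$. For $p\in V_i$, the difference $\pi_p(x)-\pi^i_p(y^i)$ is the contribution of the later stages. Each of its coordinates is nonnegative and at most
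\[
\sum_qw_{p,q}\psi_i(\tau_q)\le\psi_i(\tau_p)+\lag(p).
\]
Hence $y^i_p$ has regret at most $\delta+\psi_i(\tau_p)+\lag(p)$ against $\pi_p(x)$. Average these bounds with weights $\varphi_i(p)$. If $\theta$ is the fractional part of $\tau_p$, then $\sum_i\varphi_i(p)\psi_i(\tau_p)=(1-\theta)\theta\le1/4$.
\end{proof}

In a planar graph we can take $\tau_p$ to be $\delta$ times the depth of $p$ in a breadth-first search. Every lag is then at most $\delta$, and each $G[V_i]$ has treewidth $O(1/\delta)$~\cite{Baker,DMW}. For fixed $m$ and $\delta$, the stage games can be solved in polynomial time by~\cite[Theorem 13]{DFS17}. So in this case we obtain a $(1/4+2\delta)$-Nash equilibrium in polynomial time.

This schedule does not work for all minor-free graphs, because a single vertex adjacent to all others collapses the layers. We use the following form of the theorem of Robertson and Seymour~\cite{RS03}. The algorithm is from~\cite{DHK}, and the layerings are constructed in~\cite[Section 5]{DMW}. The \emph{torso} of a bag is its induced subgraph, with its intersection with each adjacent bag made into a clique.

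\begin{gmst}
For every graph $H$ there is an integer $c\ge1$ such that the following can be computed in polynomial time from an $H$-minor-free graph: a rooted tree decomposition in which adjacent bags share at most $c$ vertices, and, for each bag $B$, a set $Z_B\subseteq B$ of size at most $c$ and a map $\ell_B:B\setminus Z_B\to\mathbb Z$. The values of $\ell_B$ differ by at most $1$ on vertices adjacent in the torso. The vertices taking any $r$ consecutive values induce a subgraph of the torso of treewidth at most $cr$.
\end{gmst}

\begin{lemma}\label{lem:schedule}
Fix a graph $H$. Given an averaged game on an $H$-minor-free graph $G$ and $\delta\in(0,1)$, we can find, in time polynomial in $n$ and $1/\delta$, a schedule in which every lag is at most $\delta$ and every $G[V_i]$ has treewidth $O_H(\delta^{-2}\log n)$.
\end{lemma}

\begin{proof}
Apply the Structure Theorem. Let $S_B$ be the intersection of the bag $B$ with its parent, and let it be empty at the root. Call the vertices of $S_B\cup Z_B$ \emph{special} in $B$, and the other vertices of $B$ \emph{ordinary}. The \emph{home} of a vertex is the highest bag containing it. Let $D_B$ be the set of vertices whose home lies in the subtree of $B$. Let $B^*$ be a child of $B$ with $|D_{B^*}|$ largest, and put $M_B=D_B\setminus D_{B^*}$; if $B$ has no children, take $D_{B^*}=\emptyset$.

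A vertex belongs to $M_B$ for at most $1+\log_2n$ bags. Indeed, as we move up from its home, the size of $D_B$ at least doubles at each further bag with this property.

\smallskip\noindent\emph{The schedule.}
Set $R=\lceil2/\delta\rceil$, $\gamma=1/\lceil2(1+\log_2n)/\delta\rceil$, and $Q=2c^2/\gamma+c+1$. For each \emph{shift} $s\in\{0,\dots,Q-1\}$, define a function on the integers by
\[
\Lambda_s(\ell)=\max\Big\{0,\ 2-\frac{\mathrm{dist}(\ell,\ 4Rs+4RQ\mathbb Z)}{R}\Big\}.
\]
These functions are $1/R$-Lipschitz and have disjoint supports. Each has period $4RQ$ and takes both of the values $0$ and $2$.

Process the bags from the root down. At $B$, let $\tau_B=\max_{v\in S_B}\tau_v$, with $\tau_B=0$ if $S_B$ is empty. For a shift $s$ chosen below, set
\[
\tau_v=\tau_B\quad(v\in Z_B\setminus S_B),\qquad\qquad \tau_v=\tau_B+\Lambda_s(\ell_B(v))\quad(v\text{ ordinary in }B).
\]
Call an ordinary vertex \emph{raised} if $\tau_v>\tau_B$. Say that $B$ \emph{delays} $q$ if $q$ is raised in $B$, or if $q\in D_{B'}$ for a child $B'$ such that $S_{B'}$ contains a vertex raised in $B$.

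We choose $s$ so that $B$ delays no vertex of $D_{B^*}$ and, for every $p$ special in $B$,
\begin{equation}\label{eq:delay}
w_p(\{q\in M_B: B\text{ delays }q\})\le\gamma\,w_p(M_B).
\end{equation}
Such a shift exists. Each vertex is raised by at most one shift, so the first requirement excludes at most $c$ shifts. Similarly, each $q\in M_B$ is delayed by at most $c$ shifts. By Markov's inequality,~\eqref{eq:delay} excludes at most $c/\gamma$ shifts for each of the at most $2c$ special vertices. Fewer than $Q$ shifts are excluded in all.

\smallskip\noindent\emph{Treewidth.}
An open interval of length $2$ cannot contain both $\tau_B$ and $\tau_B+2$. Hence, for each $i$, the values of $\ell_B$ on the ordinary vertices in $V_i$ miss a residue class modulo $4RQ$. In the torso, each component of the subgraph induced by these vertices spans fewer than $4RQ$ consecutive values. Adding the special vertices, we see that $B\cap V_i$ induces a subgraph of the torso of treewidth at most $4cRQ+2c$. The graph $G[V_i]$ is a subgraph of a clique-sum of these graphs, so it obeys the same bound. This bound is $O_H(\delta^{-2}\log n)$.

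\smallskip\noindent\emph{Lag.}
Special vertices of $B$ have time at most $\tau_B$, and $\Lambda_s$ is $1/R$-Lipschitz. Therefore
\begin{equation}\label{eq:near}
\tau_v\le\tau_p+1/R\quad\text{if $p$ is ordinary in $B$ and $v$ is adjacent to $p$ in the torso of $B$.}
\end{equation}

Let $q$ be a neighbor of $p$ that is not delayed by any bag in which $p$ is special. We claim that $\tau_q\le\tau_p+1/R$. Let $B_0$ be the home of $p$. If $q\in S_{B_0}$, then $\tau_q\le\tau_{B_0}\le\tau_p$. Otherwise, since $p$ and $q$ share a bag, there is a downward path $B_0,\dots,B_r$ to the home of $q$, and $p\in S_{B_i}$ for $1\le i\le r$. If $p$ is special in $B_i$, then $B_i$ does not delay $q$. This gives $\tau_{B_{i+1}}\le\tau_{B_i}$ when $i<r$, and $\tau_q=\tau_{B_r}$ when $i=r$. There are three cases.
\begin{itemize}
\item If $p$ is special in $B_0$, then $\tau_q\le\tau_{B_0}=\tau_p$.
\item If $p$ is ordinary in $B_0$ and $r=0$, then~\eqref{eq:near} applies to $q$.
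\item If $p$ is ordinary in $B_0$ and $r\ge1$, then $\tau_q\le\tau_{B_1}$. The set $S_{B_1}$ contains $p$ and is a clique in the torso of $B_0$, so~\eqref{eq:near} gives $\tau_{B_1}\le\tau_p+1/R$.
\end{itemize}
This proves the claim. Every vertex delayed by $B$ lies in $M_B$, so~\eqref{eq:delay} yields
\[
\lag(p)\le\frac1R+\gamma\sum_Bw_p(M_B)\le\frac1R+\gamma(1+\log_2n)\le\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:minor}
For every fixed graph $H$, a $(1/4+\eps)$-Nash equilibrium of an averaged game on an $H$-minor-free graph can be found in expected time $(nm)^{O_H(\log^9(nm)/\eps^8)}$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:schedule} and~\ref{lem:stages} with $\delta=\eps/2$. There are at most $2n$ nonempty stages. By Lemma~\ref{lem:width}(i), each stage game has influence width $O_H(\eps^{-2}\log n)$, so Theorem~\ref{thm:main} solves it within the stated time.
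\end{proof}

\section{Hardness and Dichotomies}

We finish by showing where approximation schemes cease to exist. A \emph{circle graph} is the intersection graph of a set of chords of a circle. A \emph{split graph} is a graph whose vertices can be partitioned into a clique and an independent set.

We reduce from \textsc{Pure-Circuit}. An instance is a circuit, possibly with cycles, in which every wire is an output of exactly one gate and an input of exactly one other gate. The task is to give each wire a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item A \textsf{COPY} gate reproduces its input if that input is $0$ or $1$.
\item A \textsf{NOR} gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
\item A \textsf{PURIFY} gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is $0$ or $1$.
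\end{itemize}
This problem is PPAD-complete~\cite[Corollary 2.3]{DFHM}. We simulate its gates by thresholds, as in~\cite{DFHM}; the task is to fit the simulation into each graph class.

\begin{lemma}\label{lem:hard}
Finding a $1/512$-Nash equilibrium of a degree-normalized game with four actions per player is PPAD-hard on planar graphs, on circle graphs, and on split graphs.
\end{lemma}

\begin{proof}
We represent each gate by a class of players, each of whom chooses one bit for every output of the gate. We represent each wire by a chain of one or more \emph{relay} bits. A player controls at most two bits; unused bits have no effect.

For planar graphs, each class has one player. Draw the circuit in the plane with polynomially many crossings, each involving two distinct wires. At each crossing place a player who controls one relay for each of the two wires. Place a further relay player on every resulting piece of wire. The graph obtained is simple and planar, with maximum degree four.

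For the other two classes, let $M$ be the number of wires. Each gate has a class of $M$ pairwise nonadjacent players. Each wire has one relay player, adjacent to all players of the two classes that it connects. Joining all pairs of relay players gives a split graph. To obtain a circle graph instead, assign disjoint arcs of a circle to the gates. Draw each relay as a chord between the arcs of its two gates. Draw each class as $M$ nested chords that cut off the relay endpoints in its arc. The intersection graph has the prescribed edges and some edges between relays. In both constructions, gate players have degree at most three, and relay players have degree less than $3M$.

We now define the payoffs. A relay \emph{reads} the preceding relay on its wire or, if it is the first, the appropriate bit of every player in the producing class. A gate bit reads the last relay of each input wire. Each bit has an affine function $d:[0,1]\to[-1,1]$:
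\[
\begin{array}{ll}
d(\xi)=\xi-\frac12&\text{for relays and \textsf{COPY} outputs},\\[2pt]
d(\xi)=\frac14-\xi&\text{for \textsf{NOR} outputs},\\[2pt]
d(\xi)=\xi-\frac14\ \text{ and }\ d(\xi)=\xi-\frac34&\text{for the two \textsf{PURIFY} outputs}.
\end{array}
\]
When a bit reads the value $a$ along an edge, its owner receives $(1+d(a))/4$ on that edge for choosing $1$, and $(1-d(a))/4$ for choosing $0$. There are no other payoffs. Each matrix entry is a sum of at most two such terms, so it lies in $[0,1]$.

Consider a $1/512$-Nash equilibrium. Define the \emph{score} $D$ of a bit as the sum of $d(\xi)$ over its one or two inputs, where $\xi$ is the probability that the input equals $1$. A producing class counts as one input, with $\xi$ averaged over the class. By the degree bounds, choosing $1$ rather than $0$ gains $\kappa D/2$ for some $\kappa\ge1/4$. Payoffs are additive over a player's bits. Hence, if $|D|\ge1/8$, the worse value of the bit loses at least $1/64$ and has probability at most $1/8$.

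Give a wire the value $0$ if the average probability $\xi$ in its producing class is at most $1/8$, the value $1$ if $\xi\ge7/8$, and the value $\bot$ otherwise. Relays and \textsf{COPY} gates preserve the first two conditions. A \textsf{NOR} bit has score at least $1/4$ if both inputs are $0$, and at most $-3/8$ if either is $1$. Both \textsf{PURIFY} bits have score at most $-1/8$ on input $0$, and at least $1/8$ on input $1$. Finally, the two \textsf{PURIFY} bits read the same $\xi$, so either the first has score at least $1/4$ or the second has score at most $-1/4$. All players of a class have the same scores. Thus every gate is satisfied.
\end{proof}

A \emph{vertex-minor} of a graph is obtained by repeatedly deleting a vertex or complementing the subgraph induced by the neighborhood of a vertex. Vertex-minors play the role for rank-width that minors play for treewidth.

\begin{theorem}\label{thm:dich}
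Let $\mathcal C$ be a class of graphs closed under minors (respectively, vertex-minors). If $\mathcal C$ has bounded treewidth (respectively, bounded rank-width), then Nash equilibria of degree-normalized games on $\mathcal C$ admit a Las Vegas QPTAS. Otherwise, finding a $1/512$-Nash equilibrium of such games is PPAD-hard, even with four actions per player.
\end{theorem}

\begin{proof}
The algorithms follow from Lemma~\ref{lem:width} and Theorem~\ref{thm:main}. A minor-closed class of unbounded treewidth contains every planar graph~\cite{RS86}. A vertex-minor-closed class of unbounded rank-width contains every circle graph~\cite{GKMW}. In both cases Lemma~\ref{lem:hard} applies.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199, 1994.

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 58, 1999.

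\bibitem{ABC} P.~Austrin, M.~Braverman, and E.~Chlamt\'a\v{c}. Inapproximability of NP-complete variants of Nash equilibrium. \emph{Theory of Computing}, 9, 2013.

\bibitem{BBP} Y.~Babichenko, S.~Barman, and R.~Peretz. Simple approximate equilibria in large games. In \emph{EC}, 2014.

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41, 1994.

\bibitem{BLR} \'E.~Bamas, S.~Li, and L.~Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

\bibitem{BLP} S.~Barman, K.~Ligett, and G.~Piliouras. Approximating Nash equilibria in tree polymatrix games. In \emph{SAGT}, 2015. arXiv:1604.02676.

\bibitem{BV} R.~Belmonte and M.~Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. \emph{Theoret. Comput. Sci.}, 511, 2013.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

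\bibitem{Con} V.~Conitzer. Approximation guarantees for fictitious play. In \emph{Allerton}, 2009.

\bibitem{DMP} C.~Daskalakis, A.~Mehta, and C.~H. Papadimitriou. A note on approximate Nash equilibria. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149. Preliminary version in \emph{FOCS}, 2022.

\bibitem{DFS17} A.~Deligkas, J.~Fearnley, and R.~Savani. Computing constrained approximate equilibria in polymatrix games. arXiv:1705.02266, 2017.

\bibitem{DFS20} A.~Deligkas, J.~Fearnley, and R.~Savani. Tree polymatrix games are PPAD-hard. In \emph{ICALP}, 2020.

\bibitem{DFSS} A.~Deligkas, J.~Fearnley, R.~Savani, and P.~Spirakis. Computing approximate Nash equilibria in polymatrix games. \emph{Algorithmica}, 77, 2017.

\bibitem{DHK} E.~D. Demaine, M.~Hajiaghayi, and K.~Kawarabayashi. Algorithmic graph minor theory: Decomposition, approximation, and coloring. In \emph{FOCS}, 2005.

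\bibitem{DMW} V.~Dujmovi\'c, P.~Morin, and D.~R. Wood. Layered separators in minor-closed graph classes with applications. \emph{J. Combin. Theory Ser. B}, 127, 2017.

\bibitem{GKMW} J.~Geelen, O.~Kwon, R.~McCarty, and P.~Wollan. The grid theorem for vertex-minors. \emph{J. Combin. Theory Ser. B}, 158, 2023.

\bibitem{GTW} A.~Gupta, K.~Talwar, and D.~Witmer. Sparsest cut on bounded treewidth graphs: Algorithms and hardness results. In \emph{STOC}, 2013.

\bibitem{KM} P.~Kanellopoulos and T.~Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772, 2026.

\bibitem{KLS} M.~Kearns, M.~L. Littman, and S.~Singh. Graphical models for game theory. In \emph{UAI}, 2001.

\bibitem{LS} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46, 1999.

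\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{MW} P.~R. Milgrom and R.~J. Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 50, 1982.

\bibitem{OI} L.~E. Ortiz and M.~T. Irfan. FPTAS for mixed-strategy Nash equilibria in tree graphical games and their generalizations. arXiv:1602.05237, 2016.

\bibitem{RS86} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41, 1986.

\bibitem{RS03} N.~Robertson and P.~D. Seymour. Graph minors. XVI. Excluding a non-planar graph. \emph{J. Combin. Theory Ser. B}, 89, 2003.

\bibitem{RWZ} M.~Romero, M.~Wrochna, and S.~\v{Z}ivn\'y. Treewidth-pliability and PTAS for Max-CSPs. In \emph{SODA}, 2021.

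\bibitem{Rub} A.~Rubinstein. Inapproximability of Nash equilibrium. In \emph{STOC}, 2015. arXiv:1405.3322.

\bibitem{Vat} M.~Vatshelle. \emph{New Width Parameters of Graphs}. PhD thesis, University of Bergen, 2012.

\bibitem{Yau} M.~Yau. Approximating Nash equilibrium in random graphical games. arXiv:2112.03442, 2021.

\end{thebibliography}

\end{document}
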